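# The Price of Dominating the Sample Fréchet Mean of Log-Normal Positive-Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The James–Stein estimator improves on the sample mean at every parameter value. Empirical Bayes rules and spatial smoothers can improve on it far more, but usually lose this guarantee. We ask whether the guarantee can be restored without giving up the improvement. The data are $n$ images, each consisting of $p$ Log-Normal $N\times N$ positive-definite matrices with unknown covariances, and the loss is Log-Euclidean. We say that an estimator can be *matched* if some estimator dominates the sample Fréchet mean at every parameter value and, as $p\to\infty$ with $n$ and $N$ fixed, has asymptotically no larger risk, uniformly over bounded means and covariances bounded above and below. For independent voxels, we prove that every estimator can be matched if and only if $n>N(N+1)/2$. If arbitrary dependence between voxels is allowed, then for every $n\ge2$ some estimator cannot be matched. The obstruction amounts to one degree of freedom: every estimator that omits one residual contrast can be matched by an explicit construction, provided $n\ge3$ for independent voxels or $n\ge5$ for dependent voxels. The estimator to be matched need only be measurable.

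## 1 Introduction

A diffusion tensor image assigns a symmetric positive-definite (SPD) matrix to each of many voxels. A population template is usually estimated from a modest number of subjects by taking the sample Fréchet mean (FM) at each voxel. Since many means are estimated at once, shrinkage should help.

Two guarantees are sought for a shrinkage estimator. The first is *domination*, meaning that the risk is below that of the usual estimator whatever the parameters are. James and Stein (1961) obtained it for spherical normal errors. For unknown covariances and a fixed quadratic loss, it was obtained by Berger and Bock (1976), Berger et al. (1977) and Gleser (1986). Chételat and Wells (2012) treated singular sample covariance matrices under the invariant loss; see also Foroushani and Nkurunziza (2023).

The second guarantee is *asymptotic optimality*, meaning that the risk approaches the best risk in a class of rules. This is the aim of the empirical Bayes procedures of Jiang and Zhang (2009) and Xie et al. (2012). Recent empirical Bayes work covers unknown variances (Zhao and Sugasawa, 2026) and correlated errors (Han and Zhang, 2026).

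The two guarantees have been combined for particular families. George (1986) adaptively combines minimax Stein estimators that have different targets. Weinstein et al. (2018) give a minimax estimator that is asymptotically optimal among linear rules when the variances are known. These constructions rely on the form of the rules involved.

For SPD matrices, Yang, Doss and Vemuri (2020) tune a family of geodesic shrinkage rules by Stein's unbiased risk estimate (SURE) and prove asymptotic optimality within that family. They leave spatial regularization as an open direction. We show below that their estimator does not dominate the sample FM. On other spaces, McCormack and Hoff (2022) prove asymptotic domination under nonpositive curvature, and Jaffe et al. (2026) study empirical Bayes denoising on compact manifolds.

In this paper we ask whether domination is compatible with the performance of an *arbitrary* estimator. The estimator may be a spatial smoother, a nonparametric empirical Bayes rule or a trained denoiser, and it may be discontinuous. We answer the question for the model of Yang, Doss and Vemuri and for its extension to dependent voxels.

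Section 2 describes the two models. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 The Log-Euclidean Geometry of $P_N$

Let $P_N$ be the set of $N\times N$ SPD matrices and let $q=N(N+1)/2$. For $X\in P_N$, let $\widetilde X\in\mathbb R^q$ be the coordinate vector of $\log X$ in a Frobenius-orthonormal basis. The Log-Euclidean distance (Arsigny et al., 2007) is $d_{\rm LE}(X,X')=|\widetilde X-\widetilde X'|$. The sample FM is therefore the ordinary average in these coordinates.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi_\rho$ for projection onto the ball of radius $\rho$ about the origin.

### 2.2 Log-Normal Images

We observe $X_{ij}\in P_N$ at voxels $i=1,\dots,p$ for subjects $j=1,\dots,n$. Throughout, $p\ge3$, $n\ge2$ and $D=pq$. We assume that
$$V_j=(\widetilde X_{1j},\dots,\widetilde X_{pj})\overset{\rm iid}{\sim}N_D(\theta,n\Omega),\qquad \theta=(\theta_1,\dots,\theta_p),\quad\theta_i=\widetilde M_i .$$
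Thus $X_{ij}$ is Log-Normal with mean $M_i$ (Schwartzman, 2016). Both $\theta$ and $\Omega$ are unknown, and we consider two models.

* **Model I (independent voxels).** $n\Omega=\operatorname{diag}(\Sigma_1,\dots,\Sigma_p)$ with arbitrary $\Sigma_i\in P_q$. This is the model of Yang, Doss and Vemuri.
* **Model D (dependent voxels).** $\Omega\in P_D$ is arbitrary.

The data are equivalent to the mean and the $n-1$ residual contrasts
$$Z=\frac1n\sum_jV_j,\qquad Y_a=\frac{V_1+\dots+V_a-aV_{a+1}}{\sqrt{na(a+1)}},\quad a=1,\dots,n-1.$$
These are independent, with $Z\sim N(\theta,\Omega)$ and $Y_a\sim N(0,\Omega)$. An estimator *omits one contrast* if it is a function of $(Z,Y_1,\dots,Y_{n-2})$. Such an estimator may use the sample FM of all $n$ subjects and all differences among the first $n-1$ subjects.

An estimator $(\widehat M_i)$ with coordinate vector $\delta$ has risk
$$R(\delta)=p^{-1}\sum_iE\,d^2_{\rm LE}(\widehat M_i,M_i)=p^{-1}E|\delta-\theta|^2 .$$
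The sample FM is $Z$, and $R(Z)=\tau/p$, where $\tau=\operatorname{tr}\Omega$. We say that $\delta$ *dominates* $Z$ if $R(\delta)<R(Z)$ at every $(\theta,\Omega)$ in the model.

### 2.3 Asymptotic Optimality and Domination

For the means, Yang, Doss and Vemuri consider the rules
$$\delta_i^{\alpha,\mu}=(1-\alpha)Z_i+\alpha\mu,\qquad \alpha\in[0,1],\ \mu\in\mathbb R^q, \tag{1}$$
where we have included the limiting values of $\alpha$. Their SURE is minimized by $\hat\mu=p^{-1}\sum_iZ_i$ and
$$\hat\alpha=\min\Big\{1,\ \frac{\sum_a|Y_a|^2/(n-1)}{\sum_i|Z_i-\hat\mu|^2}\Big\}.$$

**Proposition 1.** *For every $p\ge3$, $n\ge2$ and $N$, there is a parameter in Model I at which $R(\delta^{\hat\alpha,\hat\mu})>R(Z)$.*

We compare risks asymptotically over two subsets of the model under consideration:
$$\mathcal C_p(B)=\{\max_i|\theta_i|\le B,\ \ B^{-1}I\preceq\Omega\preceq BI\},$$
$$\Theta_p(B)=\{|\theta|^2+\tau\le Bp,\ \ \|\Omega\|\le Bp^{1/4}\}.$$
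We have $\mathcal C_p(B)\subset\Theta_p(B')$ for some $B'$ not depending on $p$. The moment conditions of Yang, Doss and Vemuri (their Theorem 3) also place the parameters in some $\Theta_p(B)$.

**Definition 1.** Fix $n$ and $N$. A sequence of estimators $f_p$ *can be matched* if there are estimators $\delta_p$ such that

1. $\delta_p$ dominates $Z$ for every $p\ge3$;
2. for every $B\ge1$, $\ \limsup_{p\to\infty}\sup_{\mathcal C_p(B)}[R(\delta_p)-R(f_p)]\le0$.

The first requirement is exact and concerns the whole parameter space. The estimators $\delta_p$ may not depend on $B$.

## 3 Dominating Versions of Arbitrary Estimators

### 3.1 Estimators That Omit One Contrast

Our construction has two parts. One is a James–Stein-type correction with a small guaranteed gain. The other moves $Z$ towards the given estimator, in such a way that any harm it does is a vanishing fraction of that gain.

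Call each voxel a *block* in Model I, and the whole image a block in Model D. Given $W=(Y_1,\dots,Y_m)$, let $Y_{ab}\in\mathbb R^D$ be $Y_a$ with the coordinates outside block $b$ set to zero. Put
$$S=\sum_{a\le m}\sum_bY_{ab}Y_{ab}^\top,\quad T=\operatorname{tr}S,\quad t=\frac Tm,\quad r=\frac{\|S\|}T,\quad e=(1-2r)_+ .$$
The largest eigenvalue of $S$ is almost surely simple. Let $P$ be its eigenprojection, and define
$$g_0(z,W)=-\frac{t\,Hz}{16|z|^2},\qquad H=e^3\Big(I+\frac{2S}{mT}\Big)+\frac{12re^2}m\Big(\frac ST-P\Big). \tag{2}$$

Now take $m=n-2$ and let $f(Z,W)$ be the given estimator. Write $U=Y_{n-1}$ for the omitted contrast and $Z^\varepsilon=Z+\varepsilon U$. Set
$$J=1+\Big\lfloor\frac{\log_2D}{24}\Big\rfloor,\qquad K=64J^{1/3},\qquad\frac\gamma{1-\gamma}=\frac{2^{22}K^2}J,$$
$$\varepsilon_0=D^{-1/4},\qquad\varepsilon_j=2^{1-j}D^{-7/24}\ \ (1\le j\le J),\qquad\rho^2=Kt,\qquad L=5\rho^2 .$$
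The direction suggested by $f$ is
$$h(z)=\big(\Pi_\rho f(z,W)-z\big)\,\mathbf 1\{|z|\le\rho,\ r\le3/8\}.$$
For $1\le j\le J$, put $h_j=h(Z^{\varepsilon_j})$ and $u_j=h_j\cdot U/\varepsilon_j$. Choose the step length
$$w_j=\operatorname*{arg\,min}_{|w|\le1}\big(2u_jw+|h_j|^2w^2\big)\quad\text{if }h_j\ne0\text{ and }|u_j|\le L, \tag{3}$$
and $w_j=0$ otherwise. The proposed estimator is
$$\delta_f=Z+\frac{1-\gamma}J\sum_{j=1}^Jw_jh_j+\frac\gamma2\big[g_0(Z,W)+g_0(Z^{\varepsilon_0},W)\big]. \tag{4}$$
It requires $J=O(\log p)$ evaluations of $f$.

**Theorem 1.** *Assume Model I with $n\ge3$, or Model D with $n\ge5$. Let $f$ be any measurable estimator that omits one contrast. Then:*

*(i) $\delta_f$ dominates $Z$;*

*(ii) for every $B$ there is a constant $C$, depending only on $B$, $n$ and $N$, such that*
$$R(\delta_f)\le R(f)+C(\log p)^{-1/3}\quad\text{on }\Theta_p(B).$$

**Remark.** Validating a rule on a noise-perturbed copy of the data is the device of Tian (2020) and Oliveira et al. (2021), who take the noise level as known. Here the omitted contrast supplies noise with the correct unknown covariance. The difficulty is that $u_j$ is then a single observation with unknown variance. We show that it is harmless when this variance is very small or very large, so that only a bounded number of the $J$ scales can cause appreciable harm.

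Theorem 1 also combines domination with tuning.

**Corollary 1.** *Under the model assumptions of Theorem 1, let $f_1,\dots,f_M$ be measurable functions of $(Z,Y_1,\dots,Y_{n-3})$, with $\log M\le p^{1/12}$. There is an estimator $\delta$ that dominates $Z$ and, for every $B$, satisfies*
$$R(\delta)\le\min_lR(f_l)+C(\log p)^{-1/3}\quad\text{on }\Theta_p(B),$$
*where $C$ depends only on $B$, $n$ and $N$.*

The risk of (1) is $(1-\alpha)^2\tau/p+\alpha^2p^{-1}\sum_i|\theta_i-\mu|^2$. On $\Theta_p(B)$, its minimum is attained to within $O(1/p)$ on a grid of mesh $1/p$ in $[0,1]\times[-p,p]^q$, and this grid has polynomial size. Hence the asymptotic optimality that Yang, Doss and Vemuri prove for the means can be achieved by a dominating estimator. Spatially regularized estimators computed from $Z$, with penalties on a polynomial grid, may be added to the same list without deriving a SURE for them.

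### 3.2 Estimators That Use All the Data

With independent voxels and enough subjects, nothing needs to be omitted.

**Theorem 2.** *In Model I with $n>q$, every sequence of measurable estimators can be matched.*

In all the remaining cases, domination has a cost that does not vanish.

**Theorem 3.** *Assume Model I with $2\le n\le q$, or Model D with $n\ge2$. There are constants $B,c>0$ and estimators $f_p$ with the following property for all large $p$. If $R(\delta)\le R(Z)$ throughout $\mathcal C_p(B)$, then*
$$\sup_{\mathcal C_p(B)}[R(\delta)-R(f_p)]\ge c .$$

Thus, in Model I, all estimators can be matched exactly when $n>N(N+1)/2$. For diffusion tensors, this means at least seven subjects. In Model I with $3\le n\le q$, and in Model D with $n\ge5$, Theorems 1 and 3 show that omitting one contrast suffices and omitting none does not.

## 4 Discussion and Conclusions

In the settings above, the James–Stein guarantee can be attached to an arbitrary method, however irregular. Asymptotically the price is at most one residual degree of freedom.

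These results describe what is attainable, and they have limitations. The constants in (4) were chosen to keep the proof short and are far too conservative for practical use. We do not claim that the rate in Theorem 1 is optimal. Theorem 2 is an existence result without a rate. Theorem 1 does not cover $n=2$ in Model I or $n\le4$ in Model D. Finally, we treat only the means, and only under the Log-Euclidean loss.

---

# Supplement

## S1 Preliminary

For a square-integrable statistic $g$, write
$$\Delta(g)=E\big[2(Z-\theta)\cdot g+|g|^2\big]=p\,[R(Z+g)-R(Z)].$$
This is a convex function of $g$. We often use $\operatorname{Var}|Z-\theta|^2=2\operatorname{tr}\Omega^2\le2\tau\|\Omega\|$. Let $\varphi_\varepsilon$ be the density of $Z^\varepsilon\sim N(\theta,(1+\varepsilon^2)\Omega)$.

**Lemma 1.** *If $0\le\varepsilon\le\varepsilon_0=D^{-1/4}$, then $\varphi_\varepsilon\le2(\varphi_0+\varphi_{\varepsilon_0})$ pointwise. Moreover, the total variation distance between $\varphi_\varepsilon$ and $\varphi_0$ is at most $\varepsilon^2\sqrt D$.*

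*Proof.* Put $y=1/(1+\varepsilon^2)\in[y_0,1]$, where $y_0=1/(1+\varepsilon_0^2)$. For fixed $z$, $\log\varphi_\varepsilon(z)$ equals $(D/2)\log y$ plus an affine function of $y$. It therefore exceeds its chord on $[y_0,1]$ by at most
$$\frac{(1-y_0)^2}8\cdot\frac D{2y_0^2}=\frac{D\varepsilon_0^4}{16}=\frac1{16}.$$
This proves the first claim. The Kullback–Leibler divergence of $\varphi_\varepsilon$ from $\varphi_0$ is $\frac D2[\varepsilon^2-\log(1+\varepsilon^2)]\le D\varepsilon^4/4$, and Pinsker's inequality gives the second. ∎

**Lemma 2.** *Assume Model D with $m\ge3$, or Model I with $m\ge1$ and $q\|\Omega\|\le\tau/3$. Let $\mathcal A=\{r\le3/8,\ \tau/2\le t\le2\tau\}$. Then $E[(\tau+t)\mathbf 1_{\mathcal A^c}]\le C\|\Omega\|$ for an absolute constant $C$.*

*Proof.* Let $\tau_b$ be the trace of block $b$ of $\Omega$. In both cases $\max_b\tau_b\le m\tau/3$.

The nonzero eigenvalues of $S$ are those of the Gram matrices $\Gamma_b=(Y_{ab}\cdot Y_{a'b})_{a,a'}$. Hence $\|S\|\le m\tau/3+F$, where $F^2=\sum_b\|\Gamma_b-\tau_bI\|_{\rm Frob}^2$. Direct calculation gives
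$$EF^2=m(m+1)\operatorname{tr}\Omega^2,\qquad Et=\tau,\qquad\operatorname{Var}t=2\operatorname{tr}\Omega^2/m.$$

If $F\le m\tau/50$ and $|t-\tau|\le\tau/20$, then $\mathcal A$ occurs, because $\frac13+\frac1{50}<\frac38\cdot\frac{19}{20}$. Chebyshev's inequality gives $\Pr(\mathcal A^c)\le C\|\Omega\|/\tau$. The lemma follows from $t\le2\tau+2(t-\tau)^2/\tau$. ∎

We also use the following form of the minimax theorem (Sion, 1958). If $\Phi_\vartheta$ are continuous affine functions on a compact convex set $\mathcal W$, then
$$\min_{w\in\mathcal W}\sup_\vartheta\Phi_\vartheta(w)=\sup_\pi\min_{w\in\mathcal W}\int\Phi_\vartheta(w)\,d\pi(\vartheta), \tag{5}$$
where $\pi$ ranges over finitely supported probability measures.

## S2 Derivation of the Risk Bounds

The first bound adapts the idea of Gleser (1986) of generating an estimator from a seed function. We differentiate in the contrasts, so $S$ may be singular.

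**Lemma 3.** *In either model, for $1\le m\le n-1$ and every $(\theta,\Omega)$,*
$$\Delta\big(g_0(Z,W)\big)\le-2^{-12}E\Big[\mathbf 1\{r\le3/8\}\frac{t^2}{|Z|^2}\Big].$$

*Proof.* Define
$$\psi_{ab}(z,W)=-\frac{te^3}m\,\frac{Y_{ab}\cdot z}{|z|^2}.$$
Let $\nabla_{ab}$ be the gradient in the block-$b$ coordinates of $Y_a$, regarded as a vector in $\mathbb R^D$.

Consider the vector field that moves block $b$ of $Y_a$ with velocity $(z-\theta)_b$, and moves $z$ with velocity $-Y_{ab}$. It has zero divergence. The joint density of $(Z,W)$ is constant along it, since $\Omega$ is block diagonal. Integration by parts gives
$$E[(Z-\theta)\cdot\nabla_{ab}\psi_{ab}]=E[Y_{ab}\cdot\nabla_z\psi_{ab}]. \tag{6}$$
To justify this, note that $\psi_{ab}$ is locally Lipschitz off $\{z=0\}$. Up to polynomial factors in $W$, it is $O(|z|^{-1})$ and its gradient is $O(|z|^{-1}+|z|^{-2})$. Since $D\ge3$ and the density is Gaussian, there is no boundary term at $z=0$ or at infinity.

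Almost everywhere, $\nabla_{ab}T=2Y_{ab}$ and $\nabla_{ab}\|S\|=2PY_{ab}$. The chain rule, together with $\sum_{a,b}(Y_{ab}\cdot z)Y_{ab}=Sz$, gives
$$\sum_{a,b}\nabla_{ab}\psi_{ab}=-\frac{tHz}{|z|^2}=16g_0 .$$
We also have
$$\sum_{a,b}Y_{ab}\cdot\nabla_z\psi_{ab}=-\frac{te^3}{m|z|^2}\Big(T-\frac{2z^\top Sz}{|z|^2}\Big)\le-\frac{t^2e^4}{|z|^2}.$$

If $r\ge1/2$, then $H=0$. Otherwise $\|S/T-P\|=1-r$, so
$$\|H\|\le e^3(1+2r)+12r(1-r)e^2\le4e^2 .$$
Summing (6) over $a$ and $b$ yields $\Delta(g_0)\le(-\frac2{16}+\frac1{16})E[t^2e^4/|Z|^2]$. Finally, $e\ge1/4$ when $r\le3/8$. ∎

**Lemma 4.** *Take $m=n-2$, fix $j\in\{1,\dots,J\}$, and drop the index $j$ from $\varepsilon_j,h_j,u_j,w_j$. Let $E'$ denote expectation given $(Z^\varepsilon,W)$, and suppose $h\ne0$. Put*
$$\beta=\frac{h\cdot(Z^\varepsilon-\theta)}{1+\varepsilon^2},\qquad y=\frac{|\Omega^{1/2}h|}{\varepsilon L}.$$
*Then:*

*(a) $E'[2wh\cdot(Z-\theta)+w^2|h|^2]\le4L\min(y,1/y)$;*

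*(b) $E'|u-\beta|\le|\Omega^{1/2}h|/\varepsilon$, and on $\{|u|\le L\}$,*
$$|Z+wh-\theta|^2\le|Z+h-\theta|^2+8|u-\beta| .$$

*Proof.* Conditionally, $U$ is normal with mean $\varepsilon(Z^\varepsilon-\theta)/(1+\varepsilon^2)$ and covariance $\Omega/(1+\varepsilon^2)$. So $u\sim N(\beta,s^2)$ with $s=Ly/\sqrt{1+\varepsilon^2}$. Since $Z=Z^\varepsilon-\varepsilon U$, for every real $v$ we have
$$2vh\cdot(Z-\theta)+v^2|h|^2=\big(2uv+v^2|h|^2\big)-2(1+\varepsilon^2)(u-\beta)v. \tag{7}$$
Comparing $v=w$ with $v=1$ and using (3) proves (b).

For (a), the first term on the right of (7) is nonpositive at $v=w$. It remains to bound $E'[(u-\beta)w]$, which is at most $s$ in absolute value because $|w|\le1$.

For a second bound, note that $w=w(u)$ is odd and vanishes outside $[-L,L]$. The function $k(x)=x\exp(-x^2/2)/\sqrt{2\pi}$ satisfies $|k'|\le1/2$. Therefore
$$|E'[(u-\beta)w]|=\Big|\int_0^Lw(u)\Big[k\Big(\frac{u-\beta}s\Big)-k\Big(\frac{-u-\beta}s\Big)\Big]du\Big|\le\frac{L^2}{2s}.$$
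Since $Ly/\sqrt2\le s\le Ly$, the two bounds prove (a). ∎

## S3 Proofs of the Theorems

Notation introduced within a proof is local to that proof.

### Proof of Proposition 1

Let $v$ be the first coordinate vector of $\mathbb R^D$. First take the degenerate parameter $\theta=sv$, $\Omega=vv^\top$. Then $Z=\xi v$ with $\xi\sim N(s,1)$. The numerator in $\hat\alpha$ is an independent variable $Q\sim\chi^2_{n-1}/(n-1)$.

Put $\kappa=1-1/p$ and $\psi(\xi)=\xi\min\{1,Q/(\kappa\xi^2)\}$. The squared error of the estimator minus that of $Z$ is $\kappa[\psi^2-2(\xi-s)\psi]$. By Stein's identity (Stein, 1981), its expectation is
$$\kappa E[\psi^2-2\psi']\ge2E\big[Q\xi^{-2}\mathbf 1\{\kappa\xi^2>Q\}\big]-2\Pr(\kappa\xi^2\le Q).$$
As $s\to\infty$, the first term is at least a positive multiple of $s^{-2}$, while the second is exponentially small. Fix $s$ so that the difference is positive.

The estimator is continuous at almost every data point of this degenerate model. By Fatou's lemma, the strict inequality persists for $\Omega=vv^\top+\eta I$ with $\eta>0$ small. This parameter belongs to Model I. ∎

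### Proof of Theorem 1

**Part (i).** Put
$$\mathcal I=E\Big[\mathbf 1\{r\le3/8\}\,t^2\big(|Z|^{-2}+|Z^{\varepsilon_0}|^{-2}\big)\Big].$$
This is finite because $D\ge3$. It is also positive. Indeed, the assumptions allow three of the $Y_{ab}$ to be orthonormal and the others zero. Then $r=1/3$, so $r<3/8$ on a nonempty open set.

Given $U$, we have $Z^{\varepsilon_0}\sim N(\theta+\varepsilon_0U,\Omega)$, and its deviation from its mean is $Z-\theta$. Lemma 3 therefore applies to both $g_0$ terms in (4). By convexity,
$$\Delta\Big(\tfrac12\big[g_0(Z,W)+g_0(Z^{\varepsilon_0},W)\big]\Big)\le-2^{-13}\mathcal I. \tag{8}$$

For fixed $W$ and $z$ with $h(z)\neq0$, the numbers $y_j(z)=|\Omega^{1/2}h(z)|/(\varepsilon_jL)$ form a geometric sequence with ratio 2. Hence $\sum_j\min(y_j,1/y_j)\le4$. Lemma 4(a) and Lemma 1 give
$$
\begin{aligned}
\sum_{j=1}^J\Delta(w_jh_j)&\le E\int_{\{h(z)\ne0\}}4L\sum_j\min\{y_j(z),1/y_j(z)\}\,\varphi_{\varepsilon_j}(z)\,dz\\
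&\le E\Big[32L\,\mathbf 1\{r\le3/8\}\int_{|z|\le\rho}(\varphi_0+\varphi_{\varepsilon_0})\,dz\Big]\\
&\le160K^2\mathcal I .
\end{aligned}
$$
The last step uses $L=5Kt$ and $\mathbf 1\{|z|\le\rho\}\le Kt/|z|^2$. By convexity, (8) and the choice of $\gamma$,
$$\Delta(\delta_f-Z)\le\gamma\,(160\cdot2^{-22}-2^{-13})\,\mathcal I<0 .$$

**Part (ii).** Fix a parameter in $\Theta_p(B)$. By (i), $R(\delta_f)\le\tau/p\le B$, so it suffices to consider large $p$. If $\tau<8Bp/K$, then (i) already gives $R(\delta_f)\le8B/K$, which is of the required order. We may thus assume $\tau\ge8Bp/K$. For large $p$ this implies $q\|\Omega\|\le\tau/3$, so Lemma 2 applies.

Put $\kappa=(\|\Omega\|/\tau)^{1/2}\le1$. Fix $j$ and drop that index. Since $|h|\le2\rho$, Lemma 2 gives
$$E\big[|Z+wh-\theta|^2\mathbf 1_{\mathcal A^c}\big]\le E[(2\tau+8Kt)\mathbf 1_{\mathcal A^c}]\le CK\tau\kappa^2. \tag{9}$$

Now condition on a value of $W$ in $\mathcal A$. Then $|\theta|\le\rho/2$ and $32\tau\le\rho^2\le2K\tau$. The function $\bar f=\Pi_\rho f(\cdot,W)$ satisfies
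$$|\bar f-\theta|\le\min(|f-\theta|,2\rho).$$
Let $\mathcal E=\{|Z^\varepsilon|\le\rho,\ |u|\le L\}$.

*Outside $\mathcal E$.* If $|Z^\varepsilon|>\rho$, then $|Z^\varepsilon-\theta|^2>8\tau$. By Chebyshev's inequality this has probability at most $C\kappa^2$. If $|Z^\varepsilon|\le\rho$, then $|\beta|\le3\rho^2$, so $|u|>L$ forces $|u-\beta|>2\rho^2$. By Lemma 4(b) this has probability at most $\kappa/\varepsilon$. As $wh=0$ outside $\mathcal E$,
$$E\big[|Z+wh-\theta|^2\mathbf 1_{\mathcal E^c}\mid W\big]\le\tau\Pr(\mathcal E^c\mid W)+(2\tau\|\Omega\|)^{1/2}\le C\tau\kappa/\varepsilon. \tag{10}$$

*On $\mathcal E$.* Here $Z+h=\bar f(Z^\varepsilon)-\varepsilon U$. Lemma 4(b) gives
$$|Z+wh-\theta|^2\le|\bar f(Z^\varepsilon)-\theta|^2+4\rho\varepsilon|U|+\varepsilon^2|U|^2+8|u-\beta|, \tag{11}$$
and this also holds when $h=0$, with $u=\beta=0$. The last three terms have conditional expectation at most $CK\tau(\varepsilon+\kappa/\varepsilon)$. By Lemma 1, the first has conditional expectation at most
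$$E\big[|f(Z,W)-\theta|^2\mid W\big]+4\rho^2\varepsilon^2\sqrt D.$$

Combining (9)–(11), we obtain
$$R(Z+wh)\le R(f)+\frac{CK\tau}p\Big(\varepsilon+\varepsilon^2\sqrt D+\frac\kappa\varepsilon\Big).$$
We have $D^{-1/3}\le\varepsilon\le D^{-7/24}$, $\tau\le Bp$ and $\tau\kappa\le Bp^{5/8}$. The remainder is therefore at most $CKp^{-1/24}$. By convexity and (8),
$$R(\delta_f)\le R(f)+CKp^{-1/24}+\gamma B .$$
Since $\gamma\le2^{34}J^{-1/3}$, the result follows. ∎

### Proof of Corollary 1

Put $\varepsilon=D^{-7/24}$ and $\varrho^2=p\log p$. For large $p$, $|\theta|\le\varrho$ on $\Theta_p(B)$. The vectors
$$Z'=Z+\varepsilon Y_{n-2},\qquad Z''=Z-Y_{n-2}/\varepsilon$$
are independent of each other and of $Y_1,\dots,Y_{n-3}$.

Let $F_l=\Pi_\varrho f_l(Z',Y_1,\dots,Y_{n-3})$, and let $f$ be the $F_l$ closest to $Z''$, with ties broken by index. Then
$$|f-\theta|^2\le\min_l|F_l-\theta|^2+4\max_l|F_l\cdot(Z''-\theta)| .$$
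By the Gaussian maximal inequality, the last term has expectation at most $C\varrho\varepsilon^{-1}(\|\Omega\|\log2M)^{1/2}$. By Lemma 1,
$$E|F_l-\theta|^2\le pR(f_l)+4\varrho^2\varepsilon^2\sqrt D.$$
Hence $R(f)\le\min_lR(f_l)+Cp^{-1/24}\log p$. The estimator $f$ omits one contrast, so Theorem 1 applies to it. ∎

### Proof of Theorem 2

The argument uses identifiability of mixtures, which has been central to empirical Bayes theory since Robbins (1964). It also uses a negligible random perturbation of the data to make a posterior probability insensitive to single voxels, in the spirit of Montanari (2008).

Write $d_i$ for the values of $(Z,Y_1,\dots,Y_{n-1})$ at voxel $i$. Let $d=(d_1,\dots,d_p)$, and let $d_{-i}$ omit voxel $i$. For a point $x=(z,y_1,\dots,y_{n-1})\in\mathbb R^{qn}$, put $S(x)=\sum_ay_ay_a^\top$. Since $n>q$, each $d_i$ lies almost surely in the open set $\mathcal D=\{S(x)\succ0\}$.

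At a voxel parameter $\zeta=(\mu,\Gamma)\in\mathcal T=\mathbb R^q\times P_q$, the density of $d_i$ is
$$k_\zeta(x)=(2\pi)^{-qn/2}(\det\Gamma)^{-n/2}\exp\Big\{-\tfrac12\operatorname{tr}\Gamma^{-1}\big[S(x)+(z-\mu)(z-\mu)^\top\big]\Big\}.$$
On a compact subset of $\mathcal D$ there are $c,C>0$ such that
$$k_\zeta(x)\le C\exp\Big(-\frac{|z-\mu|^2}{2\|\Gamma\|}\Big)\prod_l\lambda_l^{-n/2}\exp(-c/\lambda_l),$$
where the $\lambda_l$ are the eigenvalues of $\Gamma$. Since $n\ge2$, we obtain the following, uniformly for $x$ in such a subset:
$$\sup_\zeta|z-\mu|^2k_\zeta(x)<\infty,\qquad(1+|z-\mu|)\,k_\zeta(x)\to0\ \text{ as $\zeta$ leaves all compact subsets of }\mathcal T. \tag{12}$$

**Step 1: truncation.** Fix an integer $A\ge2$ and let $p\ge16$. Define
$$\mathcal K=\{x:|z|\le A,\ A^{-1}I\preceq S(x)\preceq AI\},\qquad Q=\#\{i:d_i\in\mathcal K\},\qquad p_0=\lceil p/8\rceil.$$
Let $f_i$ be the component of the given estimator at voxel $i$, and put
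$$h_i=(\Pi_Af_i-Z_i)\,\mathbf 1\{d_i\in\mathcal K,\ Q\ge4p_0\}.$$
Thus $|h_i|\le2A$. Markov's inequality gives $\Pr(Q<4p_0)\le4\max_i\Pr(d_i\notin\mathcal K)$. On $\mathcal C_p(B)$ with $A\ge B$, projection does not increase the loss. By the Cauchy–Schwarz inequality,
$$R(Z+h)\le R(f)+\alpha(A,B)\quad\text{on }\mathcal C_p(B), \tag{13}$$
where $\alpha(A,B)$ does not depend on $p$ or $f$, and tends to $0$ as $A\to\infty$.

Set $\ell_i=2(Z_i-\theta_i)\cdot h_i+|h_i|^2$ and $\ell=p^{-1}\sum_i\ell_i$. By (12), $E\ell_i^2\le C_A$ and $E\ell^2\le C_A$ over the entire parameter space.

**Step 2: an approximately unbiased estimate of $\ell_i$.** By (12), the functions $\zeta\mapsto E_\zeta F$ with $F\in C_c(\mathcal D)$ belong to $C_0(\mathcal T)$. We claim that they are dense there.

Suppose a finite signed measure $\nu$ annihilates them. Then the mixture $\int k_\zeta\,d\nu$ is zero. Taking characteristic functions,
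$$\int\exp\{\mathrm i\,\omega\cdot\mu-\tfrac12\omega^\top\Gamma\omega-\tfrac12\operatorname{tr}\Gamma\Xi\}\,d\nu=0$$
for all $\omega$ and all $\Xi=\sum_{a<n}\xi_a\xi_a^\top$. Since $n-1\ge q$, $\Xi$ ranges over all positive semidefinite matrices. Uniqueness of the Laplace transform in $\Gamma$, followed by uniqueness of the Fourier transform in $\mu$, gives $\nu=0$. The Hahn–Banach theorem proves the claim.

By (12), the map $\zeta\mapsto(z-\mu)k_\zeta$ is continuous from $\mathcal T$ to $L^1(\mathcal K;\mathbb R^q)$ and vanishes at infinity. A partition of unity approximates it uniformly by finite sums $\sum_la_l(\zeta)\psi_l$, with $a_l\in C_0(\mathcal T)$ and $\psi_l\in L^1(\mathcal K;\mathbb R^q)$. So, given $\eta>0$, there are finitely many $F_l\in C_c(\mathcal D)$ such that
$$\sup_\zeta\int_{\mathcal K}\Big|(z-\mu)k_\zeta(x)-\sum_l(E_\zeta F_l)\psi_l(x)\Big|\,dx\le\eta .$$

Define the statistics
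$$\hat\ell_i=2\sum_lF_l(d_i)\int_{\mathcal K}\psi_l(x)\cdot h_i(d_{-i},x)\,dx+|h_i(d)|^2 .$$
Choose a compact $\mathcal K'\subset\mathcal D$ containing $\mathcal K$ and the supports of the $F_l$. At every parameter,
$$|E[\ell_i-\hat\ell_i\mid d_{-i}]|\le4A\eta,\qquad E(\ell_i-\hat\ell_i)^2\le C_{A,\eta},\qquad\ell_i=\hat\ell_i=0\ \text{ if }d_i\notin\mathcal K'. \tag{14}$$

**Step 3: a negligible perturbation.** Obtain $d'$ from $d$ as follows. Choose a voxel $i$ uniformly, and if $d_i\in\mathcal K'$, replace $d_i$ by an independent uniform point of $\mathcal K'$. Let $v_p$ be the supremum, over all parameters, of the total variation distance between the laws of $d$ and $d'$. We claim that $v_p\to0$.

The likelihood ratio of the two laws is $p^{-1}\sum_i\Lambda_i(d_i)$. Here $\Lambda_i=1$ outside $\mathcal K'$, and
$$\Lambda_i(x)=\frac{\Pr(d_i\in\mathcal K')}{\operatorname{vol}(\mathcal K')\,k_{\zeta_i}(x)}\quad\text{for }x\in\mathcal K' .$$
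The variables $\Lambda_i(d_i)$ are independent with mean 1, and $E|\Lambda_i-1|\le2\Pr(d_i\in\mathcal K')$.

Fix $\eta'>0$. By (12), the parameters with $\Pr(d_i\in\mathcal K')\ge\eta'$ lie in a compact set, on which the $\Lambda_i$ are uniformly bounded. Using the variance for these voxels and the $L^1$ bound for the others gives $v_p\le2\eta'+C_{\eta'}p^{-1/2}$. The claim follows.

**Step 4: deciding whether to use $h$.** We show that there are $\eta_p>0$ with $\eta_p\to0$, not depending on $f$, and statistics $w=w(d)\in[0,1]$, such that
$$E[w\ell]\le\min(0,E\ell)+\eta_p\quad\text{at every parameter}. \tag{15}$$

The set of such $w$ is convex and weak\* compact in $L^\infty$, and $w\mapsto E[w\ell]$ is continuous. By (5), it suffices to prove (15) on average over an arbitrary finitely supported prior, with a bound that does not depend on the prior.

Fix such a prior. For the rest of this step, $E$ includes integration over it. Let $G$ be the indicator that the parameter is one at which $\ell$ has negative mean. Take $w(d)=E[G\mid d]$. The quantity to be bounded is $E[(w-G)\ell]$.

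Given $d$, the variables $G$ and $d'$ are independent. Therefore
$$E\big(w(d)-w(d')\big)^2=E\big(G-w(d')\big)^2-E\big(G-w(d)\big)^2\le v_p .$$
Let $w_i(d_{-i})$ be the average of $w(d_{-i},x)$ over $x\in\mathcal K'$. Jensen's inequality gives
$$p^{-1}\sum_iE\big[\mathbf 1\{d_i\in\mathcal K'\}(w-w_i)^2\big]\le v_p .$$

Each $\hat\ell_i$ is a function of $d$, so $E[(w-G)\hat\ell_i]=0$. Using (14) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
E[(w-G)\ell]&=p^{-1}\sum_iE[(w_i-G)(\ell_i-\hat\ell_i)]+p^{-1}\sum_iE[(w-w_i)(\ell_i-\hat\ell_i)]\\
&\le4A\eta+(C_{A,\eta}v_p)^{1/2}.
\end{aligned}
$$
Letting $p\to\infty$ and then $\eta\to0$ proves (15).

**Step 5: exact domination.** Fix any parameter and put $\chi=\Pr(Q\ge p_0)>0$. The variable $Q$ counts successes in independent trials. Restarting the count after each $p_0$ successes shows that $\Pr(Q\ge4p_0)\le\chi^4$.

Since $\ell=0$ unless $Q\ge4p_0$, the Cauchy–Schwarz inequality and (15) give
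$$p^{-1}\Delta(wh)\le E[w\ell]\le\min\big(\eta_p,\ C_A^{1/2}\chi^2\big)\le\eta_p'\chi,\qquad\eta_p'=C_A^{1/4}\eta_p^{1/2}. \tag{16}$$

Next we construct a gain proportional to $\chi$. Let $s=3A^2$ and $p\ge16s$. Select $\lfloor p/s\rfloor$ disjoint groups of $s$ voxels. Apply (2), with $m=n-1$, separately within each group, and make no correction elsewhere. Let $\bar g$ be the average of these corrections over all selections of the groups.

If all the data in a group lie in $\mathcal K$, then for that group $r\le A^2/s=1/3$, $t\ge s/(Am)$ and $|Z|^2\le sA^2$. When $Q\ge p_0$, a uniformly chosen group has this property with probability at least $16^{-s}$. Lemma 3 and convexity give a constant $c_A>0$ such that, at every parameter,
$$p^{-1}\Delta(\bar g)\le-c_A\chi. \tag{17}$$

For large $p$ we have $\gamma_p=2\eta'_p/c_A<1$. Define
$$\delta^A=Z+(1-\gamma_p)wh+\gamma_p\bar g .$$
By (16), (17) and convexity, $\delta^A$ dominates $Z$. By (13), (15) and $E\ell\ge-R(Z)$, for $A\ge B$ we have
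$$R(\delta^A)\le R(f)+\alpha(A,B)+\eta_p+\gamma_pqB\quad\text{on }\mathcal C_p(B).$$

For each fixed $A$, $\eta_p+\gamma_p\to0$. Let $A=A_p\to\infty$ slowly enough that $\delta^{A_p}$ is defined and $\eta_p+\gamma_p\le1/A_p$ for all large $p$. This choice does not involve $B$. For the finitely many remaining $p$, use $Z+g_0$ with $m=n-1$, which dominates $Z$ by Lemma 3. ∎

### Proof of Theorem 3

We construct two priors under which the data have the same distribution. Under the first, an estimator that is no worse than $Z$ must stay close to $Z$. Under the second, $Z$ can be improved by a fixed amount.

Divide the coordinates into groups of dimension $k\ge n$. In Model I, take single voxels, so that $k=q$. In Model D, take $n$ voxels at a time, so that $k=nq$. Different groups will be independent. A group has parameter $(\mu,\Gamma)\in\mathbb R^k\times P_k$ and data $(z,y_1,\dots,y_{n-1})$.

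**Step 1: an operator that annihilates the model.** In the coordinates $\mu_i$ and $\Gamma_{ij}=\Gamma_{ji}$, define the commuting operators
$$\mathsf D_{ij}=-(1+\mathbf 1\{i=j\})\frac\partial{\partial\Gamma_{ij}}+\frac{\partial^2}{\partial\mu_i\partial\mu_j},\qquad\mathsf D=\det(\mathsf D_{ij})_{i,j\le n}.$$
The characteristic function of the data of a group is
$$\chi=\exp\{\mathrm i\,\omega\cdot\mu-\tfrac12\operatorname{tr}\Gamma(\omega\omega^\top+\Xi)\},\qquad\Xi=\sum_{a<n}\xi_a\xi_a^\top .$$
We have $\mathsf D_{ij}\chi=\Xi_{ij}\chi$. Since $\Xi$ has rank less than $n$, it follows that $\mathsf D\chi=0$.

Let $v$ be the first coordinate vector of $\mathbb R^k$, and define
$$h=v\,\sin(z_1)\cos\Big(\sum_{a<n}y_{a,a+1}\Big),\qquad\mathcal G(\Gamma)=\exp\Big(-\tfrac12\sum_{i\le n}\Gamma_{ii}\Big).$$
Stein's identity gives
$$F(\mu,\Gamma):=E[(z-\mu)\cdot h]=\Gamma_{11}\cos(\mu_1)\,\mathcal G(\Gamma).$$
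Here $\mathsf D_{ij}F=0$ for $i\ne j$, and $\mathsf D_{ii}F=F$ for $2\le i\le n$. Hence
$$\mathsf DF=\mathsf D_{11}F=-2\cos(\mu_1)\,\mathcal G(\Gamma). \tag{18}$$

**Step 2: the priors.** Choose smooth, compactly supported probability densities $a_0,a_1$ on $\mathbb R^k$ and $b_0,b_1$ on $P_k$. Require that $\sqrt{a_0}$ be smooth, that $a_0>0$ on $\operatorname{supp}a_1$, and that $b_0>0$ on $\operatorname{supp}b_1$. For $\sigma\ge1$, put
$$\pi_0=\sigma^{-k}a_0(\mu/\sigma)b_0(\Gamma),\qquad\nu=\mathsf D^*\big[\sigma^{-k}a_1(\mu/\sigma)\cos(\mu_1)b_1(\Gamma)\big],$$
where $\mathsf D^*$ is the formal adjoint of $\mathsf D$.

On the support of $\nu$ we have $|\nu|\le C\sigma^{-k}$ and $\pi_0\ge C^{-1}\sigma^{-k}$, with $C$ independent of $\sigma$. Thus $\pi_1=\pi_0+\eta\nu$ is nonnegative for some $\eta>0$ independent of $\sigma$.

Since $\mathsf D\chi=0$, we have $\int\chi\nu=0$ for all $\omega$ and $\xi_a$. So $\pi_1$ is a probability density, and $\pi_0$ and $\pi_1$ give the data the same distribution.

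Let $c_1=\int\mathcal G\,b_1>0$. By (18) and the Riemann–Lebesgue lemma, $\int F\pi_0\to0$ and $\int F\nu\to-c_1$ as $\sigma\to\infty$. Put $\kappa=\eta c_1/2$. For large $\sigma$ we have $\int F\pi_1\le-\kappa$. Since $|h|\le1$,
$$\int E\big[2(z-\mu)\cdot\kappa h+|\kappa h|^2\big]\,\pi_1\le-\kappa^2. \tag{19}$$

Let $E_0$ and $E_1$ denote joint expectation over parameters and data when the groups are drawn independently from $\pi_0$ and $\pi_1$, respectively. In Model D, fewer than $n$ voxels may be left over. Under both priors, give them identity covariance and an independent mean whose density is a $\sigma$-dilation of a fixed density with smooth, compactly supported square root.

Let $f_p$ equal $z+\kappa h$ in each group and $Z$ on the leftover voxels. By (19), for large $p$,
$$E_1[R(f_p)-R(Z)]\le-\kappa^2/(2n). \tag{20}$$
For fixed $\sigma$, both priors are supported in $\mathcal C_p(B)$ for some $B$ independent of $p$.

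**Step 3: the lower bound.** Suppose $\delta=Z+g$ satisfies $R(\delta)\le R(Z)$ on $\mathcal C_p(B)$. Then $E_0|g|^2<\infty$ and
$$E_0|g|^2\le-2E_0[(Z-\theta)\cdot g].$$

Under the first prior, $\theta$ is independent of $\Omega$. Its density $a$ satisfies $E_0|\nabla\log a(\theta)|^2\le Cp/\sigma^2$. Under both priors, $\|\Omega\|\le C$, with $C$ independent of $\sigma$. Integration by parts in $\theta$ gives
$$-E_0[(Z-\theta)\cdot g]=E_0[g\cdot\Omega\nabla\log a(\theta)].$$
The Cauchy–Schwarz inequality now yields $E_0|g|^2\le Cp/\sigma^2$.

The data have the same distribution under the two priors, so $E_1|g|^2\le Cp/\sigma^2$ as well. Consequently,
$$E_1[R(\delta)-R(Z)]\ge-\frac2p\big(E_1\tau\cdot E_1|g|^2\big)^{1/2}\ge-\frac C\sigma .$$
Fix $\sigma$ so large that (19) holds and $C/\sigma\le\kappa^2/(4n)$. Together with (20), this gives $E_1[R(\delta)-R(f_p)]\ge\kappa^2/(4n)$. The supremum over $\mathcal C_p(B)$ is at least this average. ∎
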